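# Quantum conditional queries with the basis in superposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sardharwalla, Strelchuk and Jozsa introduced an oracle giving quantum conditional access to the measurement statistics of an $n$-dimensional state $\rho$. Every register of a query is quantum except the one naming the measurement basis. We ask what this exception costs. Allowing $b$ qubits in the basis register, we show that (a) tomography takes $\tilde\Theta\big(n^{5/2}/(\epsilon\sqrt{\min(b+1,n)})\big)$ queries; (b) testing whether $\rho$ is maximally mixed takes $\tilde\Theta(\sqrt n/\epsilon)$ queries for every $b$; (c) estimating the spectrum takes $\tilde\Theta(n)$ queries once $b\ge\log_2 n$; and (d) with an unrestricted register, estimating $\operatorname{Tr}\rho^k$ to constant relative error takes $\tilde\Theta(n^{1-1/k})$ queries.

## 1 Introduction

Many properties of a probability distribution become far easier to test when one may sample from it conditioned on a chosen set [12, 13]. Sardharwalla, Strelchuk and Jozsa [27] defined a quantum version of this access, QCOND, and its restriction PQCOND to pairs and the whole domain.

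They also applied these oracles to quantum states. A hub holds a state $\rho$. A client names a basis and makes a quantum conditional query to the distribution obtained by measuring $\rho$ in that basis. Their result in this setting is a mixedness test with a stated cost of $\tilde O(n^{3/4}/\epsilon)$ queries. To our knowledge, no lower bound has been given for the model, and no other task has been studied in it.

The conditioning set, the random seed and the answer may all be in superposition, but the basis is classical. Does this matter? We let the client choose the basis with $b$ qubits, so that $b=0$ is the original model, and find that the answer depends on the task.

### 1.1 Results

We consider four tasks.

1. *Mixedness Test:* decide whether $\rho=I/n$ or $\|\rho-I/n\|_1\ge\epsilon$.
2. *Tomography:* output $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\epsilon$.
3. *Spectrum estimation:* estimate the sorted eigenvalues to a small constant $L_1$ error.
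4. *Power sums:* for a fixed integer $k\ge2$, estimate $\operatorname{Tr}\rho^k$ to constant relative error. This is additive estimation of the Rényi entropy of order $k$.

| Task | Copies of $\rho$ | Conditional queries *[this work]* | Basis qubits |
|---|---|---|---|
| **Mixedness Test** | $\Theta(n/\epsilon^2)$ [24] | $\tilde\Theta(\sqrt n/\epsilon)$ | every $b$ |
| **Tomography** | $\Theta(n^2/\epsilon^2)$ [19, 25] | $\tilde\Theta\Big(\dfrac{n^{5/2}}{\epsilon\sqrt{\min(b+1,n)}}\Big)$ | every $b$ |
| **Spectrum estimation** | $n^{2-o(1)}$ [7, 15, 26] | $\tilde\Theta(n)$ | $b\ge\log_2n$ |
| **Power sums** | $\Theta(n^{2-2/k})$ [1] | $\tilde\Theta(n^{1-1/k})$ | $b=\infty$ |

*Table 1: The algorithms use only PQCOND. The lower bounds hold for QCOND, with adaptively chosen bases and unlimited quantum memory. Tildes hide powers of $\log(n/\epsilon)$.*

**The cost of a classical basis.** Up to logarithms, tomography takes $n^{5/2}/\epsilon$ queries in the original model and $n^2/\epsilon$ with a quantum basis register. Any polynomial saving requires a superposition over $2^{n^{\Omega(1)}}$ bases. The best bound previously available in the model was $\tilde O(n^3/\epsilon^2)$, by simulating single-copy measurements [18].

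**Spectral properties.** The bound for power sums equals, up to logarithms, the number of samples needed from the eigenvalue distribution itself [2]. The bound $\tilde\Theta(n)$ for the whole spectrum also holds in the original model for states of purity $O(\log^2n/n)$.

**Mixedness.** Our bound answers two questions from [27]. Choosing bases adaptively saves at most logarithmic factors, and the operator-norm version of the test has a cost independent of $n$.

### 1.2 Motivation

**Coherent requests.** A classical description of a basis is cheap to transmit, whereas a coherent one uses quantum communication on every query. The parameter $b$ measures this resource.

**Matrix queries.** We show that on well-conditioned states the hub is essentially a phase oracle for the form $\langle u|\rho|u\rangle$. Gradient estimation [22] then becomes available if $u$ can be in superposition. That technique has been used for matrix-vector queries [14], Hessian estimation [30] and tomography from a state-preparation unitary [4]. Our lower bound quantifies how much superposition any such method needs.

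### 1.3 Outline

Section 2 defines the model. Section 3 converts conditional queries into phases and back. Sections 4, 5 and 6 treat mixedness, tomography and the spectrum. Two proofs and the construction of the hard spectra are in the appendices.

## 2 Preliminaries and Notation

The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For an orthonormal basis $\mathcal B=\{e_j\}_{j\in[n]}$, where $[n]=\{0,\dots,n-1\}$, put $D^{\mathcal B}(j)=\langle e_j|\rho|e_j\rangle$. Write $D^{\mathcal B}_S$ for this distribution conditioned on $S$.

Algorithms must succeed with probability at least $2/3$, and only queries are counted. We take $n$ sufficiently large, and $c,C$ denote positive constants that may change from line to line.

**Definition 2.1 (Hub oracle).** The client specifies a finite set of bases and a tolerance $\tau>0$. The hub announces an integer $T$ and fixes a map $O(\mathcal B,S,s)\in S$. For uniform $s\in[T]$, its law must be within total variation distance $\tau$ of $D_S^{\mathcal B}$ whenever $D^{\mathcal B}(S)>0$. A QCOND query applies
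$$|\mathcal B,S,s,\beta\rangle\mapsto|\mathcal B,S,s,\beta+O(\mathcal B,S,s)\bmod n\rangle .$$
A PQCOND query has $|S|\in\{2,n\}$. The client must succeed for every such map.

*Remark:* The tolerance is needed only because the probabilities may be irrational. Inverse and controlled queries cost one query each.

**Definition 2.2 (Basis qubits).** A client has $b$ *basis qubits* if before each query it classically selects a list of at most $2^b$ bases, and the basis register is supported on that list. The list may depend on earlier measurement outcomes. We write $b=\infty$ for no restriction.

Some of our algorithms use workspace registers in $L^2(\mathbb R^{2n})$. This is only a convenience. For fixed $T$ and classical randomness there are finitely many oracles, so the states reached span a finite-dimensional space.

A *block-encoding* of $H$ is a unitary whose top-left block is $H$. We use the following standard facts [16].

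- The acceptance probabilities of a controlled circuit form a diagonal operator, which can be block-encoded with two uses of the circuit or its inverse.
- Block-encodings can be multiplied, and can be combined linearly with coefficients of total modulus at most $1$.
- On the eigenspaces of a Hermitian $H$ with eigenvalue at least $\kappa$, the operator $\kappa H^{-1}/2$ can be block-encoded to error $\eta$ with $O(\kappa^{-1}\log(1/\kappa\eta))$ uses.
- The unitary $e^{itH}$ can be implemented to error $\eta$ with $O(|t|+\log(1/\eta))$ uses.

These constructions tolerate polynomially small errors in their inputs.

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $R$ for $\rho$ as a real symmetric matrix. Thus $\langle x|\rho|x\rangle=x^TRx$, and each eigenvalue of $\rho$ occurs twice in $R$. A basis is *$K$-flat* if $nD^{\mathcal B}(j)\le K$ for all $j$.

**Lemma 2.3.** *Let $x=Lz$, where $z\in\mathbb R^{2n}$ has a rotation-invariant law and $L$ has condition number at most $\kappa$. Then*
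$$\mathbb P\big[n\,x^TRx>K|x|^2\big]\le2e^{-K/4\kappa^2}.$$
*In particular, a Haar-random basis is $K$-flat except with probability $2ne^{-K/4}$.*

*Proof.* We may take $z$ uniform on the unit sphere and $\|L^{-1}\|_\infty=1$. Then $|x|\ge1$ and $\operatorname{Tr}L^TRL\le2\kappa^2$. So $nx^TRx/|x|^2$ is at most $\kappa^2$ times a convex combination of variables distributed as $2nz_1^2$. Their moments are at most those of $Y^2$ for a standard normal $Y$, and $\mathbb Ee^{Y^2/4}=\sqrt2$. Apply the inequalities of Jensen and Markov. ∎

## 3 Conditional queries and phases

### 3.1 From queries to phases

A pair query reveals only a ratio of weights. Our first lemma recovers the normalisation without leaving the basis.

**Lemma 3.1.** *Let $K,\theta_0\ge1$. On the span of the states $|\mathcal B,j,\theta\rangle$ with $\mathcal B$ $K$-flat and $|\theta|\le\theta_0$, one can implement to error $\eta$:*

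1. *a block-encoding of the diagonal operator $nD^{\mathcal B}(j)/4K$, with $\mathrm{poly}(K,\log(1/\eta))$ queries;*
2. *the phase $e^{i\theta nD^{\mathcal B}(j)}$, with $\theta_0\,\mathrm{poly}(K,\log(\theta_0/\eta))$ queries.*

*All of these are PQCOND queries in the basis $\mathcal B$.*

*Proof.* Write $D=D^{\mathcal B}$. Let $j$ play against an opponent $l$ by querying $\{j,l\}$, with the returned element winning. If $l=j$, toss a fair coin. Let $\alpha_j$ be the probability that $j$ loses to a uniformly random opponent, and $\beta_j$ the probability that it beats an opponent drawn from $D$. If $D(j)>0$, then
$$\alpha_j=\frac1n\sum_l\frac{D(l)}{D(j)+D(l)}\ge\frac1{2K},\qquad \beta_j=\sum_l\frac{D(l)D(j)}{D(j)+D(l)}=nD(j)\,\alpha_j .$$
If $D(j)=0$, then $\beta_j=0$ and $\alpha_j\ge1/K$, so both conclusions still hold.

Block-encode $\alpha$ and $\beta$, invert $\alpha$ with $\kappa=1/2K$, and multiply. This proves the first part. For the second, multiply by $\theta/\theta_0$ and evolve for time $4K\theta_0$.

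The tolerance changes $\alpha$ and $\beta$ by at most $2\tau$. Rounding $\mathcal B$ to a fine finite net changes $nD^{\mathcal B}(j)$ by an arbitrarily small amount. Both effects can be absorbed in $\eta$, so we may use arbitrary bases from now on. ∎

Given $1\le m\le n$, call $x\in\mathbb R^{2n}$ *tame* if $|x|^2\le Km$ and $nx^TRx\le K|x|^2$.

**Lemma 3.2.** *Given a $K$-flat basis $W=\{w_j\}$, the map $|x\rangle\mapsto e^{itx^TRx}|x\rangle$ can be implemented to error $\eta$ on the span of the tame vectors. It takes $\theta_0\,\mathrm{poly}(K,\log(\theta_0/\eta))$ queries, where $\theta_0=1+|t|m/n$, and uses one basis for each value of $x$.*

*Proof.* For $x\neq0$, let $u$ be a unit vector proportional to $x$ with $\langle w_0|u\rangle\ge0$. The reflection along $w_0+u$ sends $w_0$ to $-u$. It sends every other $w_j$ to $w_j-c_j(w_0+u)$ with $|c_j|\le1$. By the triangle inequality for $v\mapsto|\rho^{1/2}v|$, the reflected basis is $9K$-flat. Compute this basis from $x$, apply Lemma 3.1 with $j=0$ and $\theta=t|x|^2/n$, and uncompute it. ∎

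Since $4x^TRy=(x+y)^TR(x+y)-(x-y)^TR(x-y)$, we also obtain the phase $e^{itx^TRy}$ when $x\pm y$ are tame. Let $p$ be the momentum of the register $y$. Working in the Fourier basis of that register gives the *shear*
$$e^{-itx^TRp}:\ |x,y\rangle\mapsto|x,y+tRx\rangle ,\tag{1}$$
which requires $x\pm p$ to be tame.

If the ideal state entering a quadratic phase is tame with probability $1-\eta^2$, the error is at most $3\eta$. Such errors add along a circuit. We take $K$ and $\log(1/\eta)$ to be large multiples of $\log(n/\epsilon)$, and draw $W$ from the Haar measure. The *Gaussian state* has wavefunction proportional to $e^{-|y|^2/4}$. Its position and momentum have covariances $I$ and $I/4$.

### 3.2 Evolving under $\rho$

The next lemma, proved in Appendix A.1, combines the inversion formula for random measurements [18, 20] with randomised product formulas [11].

**Lemma 3.3.** *Suppose that $\operatorname{Tr}\rho^2\le\gamma\le1$, with $\gamma$ known. An algorithm that applies controlled-$e^{\pm i\rho}$ a total of $M$ times can be simulated to error $1/100$ with $b$ basis qubits and $(M+2^{-b}\gamma M^2)\,\mathrm{polylog}(nM)$ PQCOND queries.*

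### 3.3 From phases back to queries

All of our lower bounds pass through the following model.

**Definition 3.4 (Phase algorithm).** Let $V(a)$, $a\in\mathbb R$, be a $2\times2$ unitary whose entries are trigonometric polynomials with frequencies in $[-\sigma,\sigma]$. A *phase algorithm* accesses a Hermitian matrix $A$ through $M$ gates. Each gate applies $V(\langle u|A|u\rangle)^{\pm1}$ to a qubit, where a quantum register selects $u$ from among the vectors of $2^b$ classically listed bases. The *bandwidth* of the algorithm is $\Gamma=M\sigma$.

Such an algorithm is defined for every Hermitian $A$, positive or not. Bernstein's inequality bounds the $h$-th derivatives of $V$ and $V^{-1}$ by $\sigma^h$ in operator norm.

**Lemma 3.5.** *Let $\Lambda\ge2$, and suppose that a task can be solved with $Q$ QCOND queries and $b$ basis qubits. Then there is a phase algorithm with the same $b$ and bandwidth $Q\,\mathrm{poly}(\Lambda,\log 2Q)$ with the following property. If $I\preceq A\preceq\Lambda I$ and $\rho=A/\operatorname{Tr}A$ is a valid input, then its output on $A$ is correct for $\rho$ with probability at least $0.6$.*

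The proof is in Appendix A.2.

## 4 Mixedness testing

**Theorem 4.1.** *For $\epsilon\le1/4$ and every $b$, the Mixedness Test takes $\tilde\Theta(\sqrt n/\epsilon)$ queries. If distance is measured in the Frobenius or operator norm, then $\epsilon^{-1}\mathrm{polylog}(1/\epsilon)$ queries suffice. The upper bounds use $O(1)$ classical bases chosen in advance.*

*Proof.* Put $\Delta=\rho-I/n$. For a Haar-random basis, let $Y=\sum_j|\langle e_j|\Delta|e_j\rangle|$ be the distance of $D^{\mathcal B}$ from uniform. It is known that $\mathbb EY\ge c\|\Delta\|_2$ [3]. Also $\mathbb E\langle e_j|\Delta|e_j\rangle^2=\|\Delta\|_2^2/(n(n+1))$, so $\mathbb EY^2\le\|\Delta\|_2^2$. By the Paley–Zygmund inequality, $Y\ge c\|\Delta\|_2/2$ with constant probability.

Uniformity can be tested at distance $\delta$ with $\delta^{-1}\mathrm{polylog}(1/\delta)$ PQCOND queries [27, Corollary 4.1]. Run this test, with its error reduced, in $O(1)$ random bases, and reject if any run rejects. The upper bounds follow from $\|\Delta\|_2\ge\max(\|\Delta\|_\infty,\|\Delta\|_1/\sqrt n)$.

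For the lower bound, let $Z$ have a Haar-random eigenbasis and equally many eigenvalues $\pm1$, with one zero if $n$ is odd. Compare $A=2I$ with $A=2I+4\epsilon Z$, whose normalisation is $\epsilon$-far from $I/n$. For every unit vector $u$ we have $\mathbb E\langle u|Z|u\rangle^2\le1/n$.

Follow the run of a phase algorithm on $2I$, which does not depend on $Z$. Changing the input of one gate moves the state by at most $4\epsilon\sigma/\sqrt n$ in root mean square. The two final states are therefore within $4\epsilon\Gamma/\sqrt n$ on average. Hence $\Gamma\ge c\sqrt n/\epsilon$, and Lemma 3.5 applies. ∎

*Remark:* The proof of Lemma 6.1 in [27] bounds a probability density by $1$, a step we could not justify. Theorem 4.1 does not use that lemma, and it implies the query bound stated there.

## 5 Tomography

**Theorem 5.1.** *There is a constant $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $b$, the query complexity of tomography is*
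$$\tilde\Theta\left(\frac{n^{5/2}}{\epsilon\sqrt{\min(b+1,n)}}\right).$$

### 5.1 The algorithm

We estimate the entries of $\rho$ in the random basis $W$, which is $K$-flat with high probability. Put $m=\min\big(n,\lfloor b/(C\log(n/\epsilon))\rfloor\big)$.

Suppose first that $m=0$. For $j\ne l$ and $\omega\in\{1,i\}$, replace $w_j,w_l$ by $(w_j\pm\omega w_l)/\sqrt2$. The resulting basis is $2K$-flat, and its two new weights differ by $2\operatorname{Re}(\omega\langle w_j|\rho|w_l\rangle)$. Phase estimation and Lemma 3.1 give any weight to within $\delta/n$, with failure probability $n^{-3}$, in $\tilde O(1/\delta)$ queries. Estimating all entries in this way gives Frobenius error $O(\delta)$ and trace-norm error $O(\delta\sqrt n)$. Taking $\delta=c\epsilon/\sqrt n$ costs $\tilde O(n^{5/2}/\epsilon)$ queries in total.

For $m\ge1$ we estimate $m$ entries at a time by Jordan's method [22].

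> **Algorithm 1: BlockTomography**
>
> Split $W$ into $\lceil n/m\rceil$ groups of at most $m$ vectors, and set $t=Cn^{3/2}/(\epsilon\sqrt m)$. For each group and each $j\in[n]$:
>
> 1. Set $x=\sqrt m\,w_j$. Prepare a register $y$, ranging over the complex span of the group, in the Gaussian state.
> 2. Apply $e^{-itx^TRp}$, where $p$ is the momentum of $y$.
> 3. Measure $y$, and use $y/(t\sqrt m)$ to estimate the projection of $\rho w_j$ onto that span.

Step 2 shifts $y$ by the projection of $tRx$. Each of the $2n^2$ real coordinates of $\rho$ is therefore estimated with a centred error of variance $1/(t^2m)$. The expected trace-norm error is at most $\sqrt2\,n^{3/2}/(t\sqrt m)$, which is a small multiple of $\epsilon$.

To implement Step 2, compute the phases from $p$ rounded to a grid of mesh $(\epsilon/n)^{O(1)}$ in the coordinates of $W$, ignoring the unlikely event $|p|^2>Km/4$. This causes negligible error. It leaves $(n/\epsilon)^{O(m)}\le2^b$ values of $p$, so $b$ basis qubits suffice.

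The coordinates of $x\pm p$ in the basis $W$ are independent of $W$. These vectors therefore have rotation-invariant laws, and by Lemma 2.3 they are tame with high probability. Lemma 3.2 implements Step 2 with $\tilde O(\sqrt{nm}/\epsilon)$ queries. There are $O(n^2/m)$ runs, which proves the upper bound.

### 5.2 The lower bound

We show that the posterior distribution of the input has a small Fourier support, and so cannot be concentrated. The use of a band-limited prior follows the treatment of a single phase in [17].

Let $d=n(n-1)/2$. Identify $\mathbb R^d$ with the real symmetric matrices of zero diagonal, through their entries above the diagonal. We take $A=2I+X$ with $X\in\mathbb R^d$. When $\|X\|_\infty\le1$, Lemma 3.5 applies with $\Lambda=3$ and $\rho=A/2n$. Consider the resulting phase algorithm.

Let $G$ be a standard normal vector in $\mathbb R^d$. The Gaussian width $w(\mathcal K)=\mathbb E\sup_{Y\in\mathcal K}G\cdot Y$ of a compact convex set is additive under Minkowski sums. Urysohn's inequality [5] states that
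$$\operatorname{vol}(\mathcal K)^{1/d}\le C\,w(\mathcal K)/d.\tag{2}$$
We also use Latała's theorem [23]: an $n\times n$ matrix with independent centred entries of bounded fourth moment has expected operator norm $O(\sqrt n)$. Applied to the upper triangle, it gives $\mathbb E\|G\|_\infty\le C\sqrt n$.

**The prior.** Draw $X$ with density $\phi^2$, where
$$\phi(X)\propto\prod_{j<l}\left(\frac{\sin(a\sqrt nX_{jl})}{a\sqrt nX_{jl}}\right)^3 .$$
The variables $a\sqrt nX_{jl}$ are independent and symmetric, with a fixed finite fourth moment. For a large constant $a$, Latała's theorem gives $\|X\|_\infty\le1$ with probability at least $0.9$. So with probability at least $1/2$, the input is valid and the output is correct. The Fourier transform of $\phi$ is supported in the cube $\mathcal K_0=[-3a\sqrt n,3a\sqrt n]^d$, and $w(\mathcal K_0)\le Cn^{5/2}$.

**The frequencies of one run.** Let $\ell$ be a complete record of the coin tosses and measurement outcomes. It determines the output. It also determines the set $U_t$ of at most $2^bn$ vectors available to the $t$-th gate. The probability of $\ell$ is $\|\psi_\ell(X)\|^2$, where $\psi_\ell(X)$ is obtained from a fixed vector by applying the $M$ gates and some fixed matrices.

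For a unit vector $u$, write $\langle u|X|u\rangle=\mu_u\cdot X$. Then $(\mu_u)_{jl}=2\operatorname{Re}(\bar u_ju_l)$, so $|\mu_u|^2\le2$. Frequencies add when gates are multiplied. Hence $\psi_\ell$ is a trigonometric sum with frequencies in
$$\mathcal K_\ell=\sigma\sum_{t=1}^M\operatorname{conv}\{\pm\mu_u:u\in U_t\}.$$
The $t$-th convex hull has width $\mathbb E\max_{u\in U_t}|\langle u|G|u\rangle|$. This is at most $C\sqrt{b+\log n}$, being the expected maximum of at most $2^{b+1}n$ Gaussians of variance at most $2$. It is also at most $\mathbb E\|G\|_\infty$. Thus
$$w(\mathcal K_\ell)\le C\Gamma\nu,\qquad \nu=\sqrt{\min(b+\log n,n)} .$$

**The success probability.** The function $f_\ell=\phi\psi_\ell$ has Fourier support in $\mathcal K_0+\mathcal K_\ell$. Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's identity give
$$\sup_X\|f_\ell(X)\|^2\le\operatorname{vol}(\mathcal K_0+\mathcal K_\ell)\int\|f_\ell\|^2 .\tag{3}$$
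The algorithm is defined for every $X\in\mathbb R^d$, so $\sum_\ell\int\|f_\ell\|^2=1$.

Two valid inputs for which the output of $\ell$ is correct differ by at most $4n\epsilon$ in trace norm. All such inputs therefore lie in a translate of $\mathcal E=\{X:\|X\|_1\le4n\epsilon\}$. Since $G\cdot X=\frac12\operatorname{Tr}GX$, we have $w(\mathcal E)\le Cn^{3/2}\epsilon$. Integrate (3) over this translate, sum over $\ell$, and use (2):
$$\frac12\le\operatorname{vol}(\mathcal E)\max_\ell\operatorname{vol}(\mathcal K_0+\mathcal K_\ell)\le\left[C\epsilon\left(1+\frac{\Gamma\nu}{n^{5/2}}\right)\right]^d .$$
For $\epsilon\le1/4C$ this forces $\Gamma\ge n^{5/2}/(4C\epsilon\nu)$. Lemma 3.5 completes the proof of Theorem 5.1. ∎

## 6 Quantum spectrum estimation

**Theorem 6.1.** *Fix an integer $k\ge2$ and $\epsilon\in(0,1)$. With $b=\infty$, estimating $\operatorname{Tr}\rho^k$ to relative error $\epsilon$ takes $\tilde\Theta(n^{1-1/k})$ queries. The lower bound holds for approximation within any constant factor.*

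**Theorem 6.2.** *Fix a sufficiently small $\epsilon>0$. Under the promise $\operatorname{Tr}\rho^2\le\gamma$, the sorted spectrum can be estimated to $L_1$ error $\epsilon$ with $\tilde O(n+2^{-b}\gamma n^2)$ queries. For every $b$, the task requires $\tilde\Omega(n)$ queries, even when $\gamma=C\log^2n/n$.*

Taking $\gamma=1$ and $b\ge\log_2n$ gives the entry in Table 1.

### 6.1 Power sums

Constants in this subsection may depend on $k$ and $\epsilon$. We compute Hutchinson's estimator $x^TR^kx$ [21] into a phase, using a chain of shears. Each shear moves its register by less than the spread of that register, so the initial contents of the registers must be cancelled. We do this with the device of Ben-Or and Cleve [8].

> **Algorithm 2: PowerPhase$(t)$**
>
> **Input:** registers $x_0,\dots,x_{k-1}\in\mathbb R^{2n}$, each in the Gaussian state. Let $G_j$ be the shear $x_j\mapsto x_j+tRx_{j-1}$, and let $\Phi=e^{itx_0^TRx_{k-1}}$.
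>
> 1. Apply $G_1,\dots,G_{k-1}$ in order, then $\Phi$, and then undo the shears.
> 2. Apply $G_2,\dots,G_{k-1}$ in order, then $\Phi^{-1}$, and then undo the shears.

**Lemma 6.3.** *Algorithm 2 multiplies its input by $e^{iY}$, where $Y=x_0^T(tR)^kx_0$. If $t\|\rho\|_\infty\le1$, it can be implemented to error $1/n$ with $\tilde O(1+t)$ queries.*

*Proof.* In Step 1, the last register holds $\sum_{j\ge0}(tR)^{k-1-j}x_j$ when $\Phi$ is applied. The phase acquired is $\sum_{j\ge0}x_0^T(tR)^{k-j}x_j$. Step 2 subtracts exactly the terms with $j\ge1$.

It remains to check tameness, with $m=n$. Each of the at most $4k$ gates acts linearly on the positions and momenta. Since $t\|R\|_\infty\le1$, this linear map and its inverse have norm at most $2$. The ideal state before any gate therefore has a centred Gaussian Wigner function with covariance between $cI$ and $CI$.

The vectors $x_{j-1}\pm p_j$ and $x_0\pm x_{k-1}$ consist of commuting observables, so their laws are marginals of this Wigner function. They are thus also centred Gaussians with covariance between $cI$ and $CI$. By Lemma 2.3 and the tail bound for a Gaussian norm, they are tame except with probability $Ce^{-cK}$. Lemma 3.2 gives the cost. ∎

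*Proof of the upper bound in Theorem 6.1.* We may assume $\epsilon\le1/100$. Put $s=t^k\operatorname{Tr}\rho^k$. If $s\le1$, then Lemma 6.3 applies, and a Hadamard test estimates $\mathbb E\sin Y$. We have $\mathbb EY=2s$ and $\mathbb EY^2\le8s^2$, so $|\mathbb E\sin Y-2s|\le4s^2$. With $O(\log n)$ repetitions we obtain an estimate $\hat s$ such that
$$|\hat s-s|\le2s^2+\epsilon^2,$$
except with probability $1/n$.

Try $t^k=\epsilon,2\epsilon,4\epsilon,\dots$ until $\hat s\ge\epsilon$, and then output $\hat s/t^k$. The procedure continues if $s\le\epsilon/2$ and stops if $2\epsilon\le s\le4\epsilon$. It therefore stops with $\epsilon/2<s\le4\epsilon$, and the relative error is at most $10\epsilon$.

Since $\operatorname{Tr}\rho^k\ge n^{1-k}$, there are $O(\log n)$ rounds, each with $t\le n^{1-1/k}$. We abort if this value is exceeded. Rescaling $\epsilon$ finishes the proof. ∎

### 6.2 The whole spectrum

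*Proof of the upper bound in Theorem 6.2.* By Lemma 3.3, it suffices to use $\tilde O(n)$ applications of controlled-$e^{\pm i\rho}$.

Let $F(a)\le\min(n,1/a)$ count the eigenvalues that are at least $a$. The $L_1$ distance between two sorted spectra equals $\int_0^\infty|F-F'|$. Set $a_j=(1+\epsilon)^j\epsilon/n$, and let $J=O(\log n)$ be the first index with $a_J\ge1$.

For $j<J$, run phase estimation on half of a maximally entangled state. With $\tilde O(1/a_j)$ applications, it accepts eigenvalues at least $a_{j+1}$ and rejects those below $a_j$, with error at most $\epsilon/n$. Its acceptance probability $p_j$ satisfies
$$F(a_{j+1})-\epsilon\le np_j\le F(a_j)+\epsilon\le2/a_j .$$
Amplitude estimation with $h$ rounds has error $O(\sqrt{p_j}/h+1/h^2)$ [10]. So $\tilde O(1+\sqrt{na_j})$ rounds give, with high probability, an estimate $\hat F_j$ within $1/(Ja_j)$ of $np_j$. As $a_j\ge\epsilon/n$, the total number of applications is $\tilde O(n)$.

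Let $\hat F$ equal $\hat F_j$ on $[a_j,a_{j+1})$ and zero elsewhere. Using $\sum_ja_j(F(a_j)-F(a_{j+1}))\le1$, we find
$$\int_0^\infty|\hat F-F|\le\epsilon+\sum_{j<J}\epsilon a_j\Big(F(a_j)-F(a_{j+1})+\epsilon+\frac1{Ja_j}\Big)\le5\epsilon .$$
Output a spectrum whose counting function is closest to $\hat F$. Its error is at most $10\epsilon$, and we rescale $\epsilon$. ∎

### 6.3 Lower bounds

We use moment matching, as in classical entropy estimation [28], together with Lindeberg's replacement method. Let $g_1,\dots,g_r$, with $r\le n$, be independent standard complex Gaussian vectors, and put
$$A=I+\frac1n\sum_{j=1}^r\lambda_jg_jg_j^\dagger.\tag{4}$$

**Lemma 6.4.** *Let $\mu_0,\mu_1$ be distributions on $[0,\Lambda]$ whose moments of order less than $k$ agree. Draw the $\lambda_j$ independently, either all from $\mu_0$ or all from $\mu_1$. If the acceptance probabilities of a phase algorithm in the two cases differ by at least $1/10$, then $\Gamma\ge n^{1-1/k}/(320\Lambda)$.*

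*Proof.* Put $\theta=16\Gamma\Lambda/n$. We may assume $\theta\le1/2$.

Defer all measurements. Fix every term of (4) but one, so that $A=A_0+\lambda gg^\dagger/n$. Regard the final state as a vector-valued function of $g$, with the Gaussian $L^2$ norm. On the branch $u$, the coefficient of $\lambda^h$ in a gate $V$ is
$$\frac{V^{(h)}(\langle u|A_0|u\rangle)}{h!\,n^h}\,\xi_u^h,\qquad \xi_u=|\langle u|g\rangle|^2 ,$$
and likewise for $V^{-1}$.

Here $\xi_u=(Y_1^2+Y_2^2)/2$ for two standard normal linear forms $Y_1,Y_2$. By the Hermite recurrence, multiplication by either form has norm at most $2\sqrt{e+1}$ on polynomials of degree at most $e$. So multiplication by $\xi_u$ has norm at most $8(e+1)$ on polynomials of degree at most $2e$. The branches are orthogonal, so this remains true when a register selects $u$.

The initial state and all other factors are independent of $g$. Any $h$ such multiplications therefore contribute a factor of at most $8^hh!$. The coefficient of $\lambda^h$ in the final state thus has norm at most
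$$8^hh!\sum_{h_1+\dots+h_M=h}\ \prod_{t=1}^M\frac{(\sigma/n)^{h_t}}{h_t!}=\Big(\frac{8\Gamma}n\Big)^h .$$

The Taylor series converges to the final state for each $g$, and by this bound it converges in $L^2$ for $\lambda\le\Lambda$. Hence the acceptance probability, averaged over $g$, equals $\sum_hc_h\lambda^h$ with
$$|c_h|\Lambda^h\le(h+1)(\theta/2)^h\le\theta^h .$$
Changing the law of this $\lambda$ from $\mu_0$ to $\mu_1$ changes the probability by at most $\sum_{h\ge k}\theta^h\le2\theta^k$. Making all $r$ changes gives $2n\theta^k\ge1/10$, so $\theta\ge n^{-1/k}/20$. ∎

Appendix B constructs two pairs $\mu_0,\mu_1$ satisfying the hypothesis. For both, $I\preceq A\preceq(1+2\Lambda)I$ with probability $1-o(1)$. With the same probability, the states $\rho=A/\operatorname{Tr}A$ behave as follows.

- For the first pair, $k$ and $\Lambda$ are constants, and the values of $\operatorname{Tr}\rho^k$ in the two cases are separated by any prescribed constant factor.
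- For the second pair, $k=\lceil\log_2n\rceil$ and $\Lambda=k^2$, and the spectra in the two cases are a constant distance apart. Moreover $\operatorname{Tr}\rho^2\le\|\rho\|_\infty=O(\log^2n/n)$.

By Lemma 3.5, an algorithm for the corresponding task gives a phase algorithm whose acceptance probabilities differ by at least $0.2-o(1)$. Lemma 6.4 now yields the lower bounds in Theorems 6.1 and 6.2. ∎

## 7 Discussion

The value of a quantum basis register varies with the task. Up to logarithms, it is worth nothing for mixedness testing, its first $\log_2n$ qubits give all the possible benefit for spectrum estimation, and tomography keeps improving until it has about $n$ qubits.

Two gaps remain for small $b$. With $b=0$ and no promise on the purity, our bounds for spectrum estimation are $\tilde\Omega(n)$ and $\tilde O(n^2)$. We also do not know whether $\tilde O(n^{1-1/k})$ queries suffice for power sums with $k\ge3$ when $b=0$. A stronger lower bound for either problem would show that superposed bases help for a unitarily invariant property.

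The hard instances for tomography have full rank. For a low-rank state, one can condition on vectors close to the kernel, and it would be interesting to know how much this improves the dependence on $\epsilon$.

## Appendix

## A Conditional queries and phases

### A.1 Proof of Lemma 3.3

Put $H_{\mathcal B}=\sum_j\big((n+1)D^{\mathcal B}(j)-1\big)|e_j\rangle\langle e_j|$. For a Haar-random basis, the second and third moment formulas give
$$\mathbb E\sum_jD^{\mathcal B}(j)|e_j\rangle\langle e_j|=\frac{I+\rho}{n+1},\qquad \mathbb E\sum_jD^{\mathcal B}(j)^2|e_j\rangle\langle e_j|=\frac{(1+\operatorname{Tr}\rho^2)I+2\rho+2\rho^2}{(n+1)(n+2)} .$$
Hence $\mathbb EH_{\mathcal B}=\rho$ and $\mathbb EH_{\mathcal B}^2\preceq(\operatorname{Tr}\rho^2)I+2\rho^2\preceq3\gamma I$.

Let $H=\rho+E$ be the average of $J=\min(2^b,M)$ independent copies of $H_{\mathcal B}$. Then $\mathbb EE=0$ and $\|\mathbb EE^2\|_\infty\le3\gamma/J$. Applying Duhamel's formula twice, the first-order term has mean zero, and
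$$\mathbb Ee^{itH}-e^{it\rho}=-\iint_{0\le v\le u\le t}e^{i(t-u)\rho}\,\mathbb E\big[Ee^{i(u-v)H}E\big]\,e^{iv\rho}\,dv\,du .$$
By the Cauchy–Schwarz inequality, this has norm at most $3\gamma t^2/2J$.

Set $s=\lceil C\gamma M/J\rceil$. Replace each controlled-$e^{\pm i\rho}$ by $s$ steps of controlled-$e^{\pm iH/s}$, with a fresh $H$ in every step. By independence, the mean of the resulting unitary circuit is within $3\gamma M/(2Js)\le2/C$ of the ideal circuit. The mean squared distance between the final states is therefore at most $4/C$.

With high probability, all $MsJ$ bases are $K$-flat for $K=O(\log nM)$. Lemma 3.1, applied to a uniform superposition over the $J$ bases of a step, then block-encodes $H/16K$. So each of the $Ms=O(M+2^{-b}\gamma M^2)$ steps costs $\mathrm{polylog}(nM)$ queries. ∎

### A.2 Proof of Lemma 3.5

Put $\eta=(1000Q)^{-2}$ and $L=\lceil2\Lambda\ln(2/\eta)\rceil$.

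**The gate.** Extend $a\mapsto|a|/2\Lambda$ periodically from $[-2\Lambda,2\Lambda]$. Convolve it with the probability density on that interval proportional to $\cos^{2h}(\pi a/4\Lambda)$. The result is a trigonometric polynomial $P$ with values in $[0,1]$.

For a suitable $h=O(\Lambda^2\log(\Lambda L/\eta))$, the kernel has mass at most $\eta/2L$ outside $[-1,1]$. The kernel is even, and the original function is linear on $[0,2\Lambda]$. Therefore
$$|P(a)-a/2\Lambda|\le\eta/2L\qquad(1\le a\le\Lambda).$$
By the Fejér–Riesz theorem, $P=|f|^2$ and $1-P=|g|^2$ for trigonometric polynomials $f,g$ of no greater degree. Define
$$V=\begin{pmatrix}g&-\bar f\\ f&\bar g\end{pmatrix}.$$
This matrix is unitary for all real $a$, and its frequencies are at most $\sigma=\mathrm{poly}(\Lambda,\log2Q)$.

**A random oracle.** Independently for every $(\mathcal B,S,s)$, draw $L$ uniform proposals from $S$. Give each proposal $j$ a coin that shows heads with probability $P(\langle e_j|A|e_j\rangle)$. Let $O(\mathcal B,S,s)$ be the first proposal showing heads, or the first proposal if there is none.

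With the exact probabilities $a/2\Lambda$, this would be rejection sampling for $D_S^{\mathcal B}$, failing with probability at most $\eta/2$. So each entry has a law within $\eta$ of $D_S^{\mathcal B}$.

Compare this table with one whose entries are drawn independently from $D_S^{\mathcal B}$ exactly. For large $T$, the exact table satisfies Definition 2.1 with probability at least $0.99$, uniformly in $A$. The algorithm succeeds on it with probability at least $0.66$.

The two laws of an entry have a common part of mass $1-\eta$. Both tables can thus be obtained from a common table by altering each entry with probability at most $\eta$. By the hybrid argument [9], such an alteration moves the final state by at most $2Q\sqrt\eta=0.002$ in expectation. The success probability on our table therefore exceeds $0.6$.

**Simulating it.** The proposals do not depend on $A$, so the phase algorithm draws them itself. In the spirit of [29], represent each coin by a qubit in the state $V(\langle e_j|A|e_j\rangle)|0\rangle$. Queries use these qubits only as controls, so this reproduces the random table exactly.

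Now conjugate the whole computation by the product of all these preparations. This does not affect the output, and the coin qubits now start in $|0\rangle$. On the branch $(\mathcal B,S,s)$ of a query, the rotations of all other entries' coins cancel. What remains is to apply $V$ to the $L$ relevant coins, add the selected proposal to the answer register, and apply $V^{-1}$ to the same coins.

This uses $2L$ gates, all on vectors of $\mathcal B$. Hence $b$ is unchanged and $\Gamma=2LQ\sigma$. ∎

## B Hard spectra

In (4), take $r=\lfloor\kappa n\rfloor$ for a constant $\kappa\le1/100$. The extreme singular values of $n^{-1/2}(g_1,\dots,g_r)$ converge to $1\pm\sqrt\kappa$ [6, Chapter 5]. Sort the $\lambda_j$. By the min–max principle, with probability $1-o(1)$ the sorted eigenvalues of $A$ are
$$1+s_j\lambda_j\quad(1\le j\le r),\qquad|s_j-1|\le5\sqrt\kappa,\tag{5}$$
followed by $n-r$ ones. In particular, $I\preceq A\preceq(1+2\Lambda)I$.

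For distinct nodes $x_0,\dots,x_k$, the divided-difference weights $\omega_j=\prod_{l\ne j}(x_j-x_l)^{-1}$ satisfy $\sum_j\omega_jx_j^h=0$ for $0\le h<k$. Their positive and negative parts have equal mass. After normalisation, these parts are distributions $\mu_0,\mu_1$ with disjoint supports and equal moments of order less than $k$.

### B.1 Power sums

Take the nodes $0,1,\dots,k-1,\Lambda$, with $\Lambda$ large, and let $\kappa=1/100$. Implied constants depend only on $k$.

The first $k$ weights have modulus $\Theta(1/\Lambda)$. The last is positive and of order $\Lambda^{-k}$. So $\mu_0$ has mass $\Theta(\Lambda^{1-k})$ at $\Lambda$, mean $O(1)$ and $k$-th moment $\Theta(\Lambda)$. The distribution $\mu_1$ is supported in $[0,k-1]$.

By (5) and the law of large numbers, $\operatorname{Tr}A=\Theta(n)$ in both cases. Moreover $\operatorname{Tr}A^k$ is $\Omega(\Lambda n)$ under $\mu_0$ and $O(n)$ under $\mu_1$. The values of $\operatorname{Tr}\rho^k$ are therefore separated by a factor $\Omega(\Lambda)$.

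### B.2 The whole spectrum

Let $k=\lceil\log_2n\rceil$ and $h=k-2$. Take the nodes $0$, $1$ and $2+j^2$ for $0\le j\le h$. They lie in $[0,k^2]$.

The weight at $2$ has modulus $1/(2\,h!^2)$, and those at $0$ and $1$ have modulus at most $1/h!^2$. For $j\ge1$, the weight at $2+j^2$ has modulus
$$\frac{2}{(j^2+1)(j^2+2)\,(h-j)!\,(h+j)!}\le\frac2{j^4\,h!^2}.$$
The common mean of $\mu_0$ and $\mu_1$ is therefore bounded by an absolute constant. By Chebyshev's inequality, the empirical mean of the $\lambda_j$ is within $o(1)$ of it with probability $1-o(1)$.

Take one outcome from each case satisfying this and (5), and let $a,a'$ be the sorted spectra of the two matrices. The supports of $\mu_0$ and $\mu_1$ are disjoint sets of integers, so the two sorted lists of $\lambda_j$ differ by at least $1$ in every position. For small $\kappa$, (5) then gives
$$|a-a'|_1\ge(1-C\sqrt\kappa)r,\qquad\big||a|_1-|a'|_1\big|\le C\sqrt\kappa\,r,\qquad|a|_1\le2n .$$
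For a sufficiently small constant $\kappa$, we conclude that
$$\left|\frac a{|a|_1}-\frac{a'}{|a'|_1}\right|_1\ge\frac{|a-a'|_1-\big||a|_1-|a'|_1\big|}{|a|_1}\ge\frac\kappa4 .$$
An estimate of the spectrum to error $\kappa/10$ therefore distinguishes the two cases.

## References

[1] J. Acharya, I. Issa, N. Shende and A. Wagner. Measuring quantum entropy. arXiv:1711.00814.

[2] J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory* 63, 2017.

[3] A. Ambainis and J. Emerson. Quantum t-designs: t-wise independence in the quantum world. *CCC*, 2007.

[4] J. van Apeldoorn, A. Cornelissen, A. Gilyén and G. Nannicini. Quantum tomography using state-preparation unitaries. arXiv:2207.08800.

[5] S. Artstein-Avidan, A. Giannopoulos and V. Milman. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.

[6] Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

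[7] A. Bakshi, A. V. Singh and X. Tan. Optimal spectrum estimation. arXiv:2609.30171.

[8] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.

[9] C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.

[10] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

[11] E. Campbell. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.* 123, 2019.

[12] C. Canonne, D. Ron and R. Servedio. Testing probability distributions using conditional samples. *SIAM J. Comput.* 44, 2015.

[13] S. Chakraborty, E. Fischer, Y. Goldhirsh and A. Matsliah. On the power of conditional samples in distribution testing. *SIAM J. Comput.* 45, 2016.

[14] A. Childs, S.-H. Hung and T. Li. Quantum query complexity with matrix-vector products. arXiv:2102.11349.

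[15] M. Fanizza, R. O'Donnell and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

[16] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

[17] W. Górecki, R. Demkowicz-Dobrzański, H. Wiseman and D. Berry. π-corrected Heisenberg limit. *Phys. Rev. Lett.* 124, 2020.

[18] M. Guţă, J. Kahn, R. Kueng and J. Tropp. Fast state tomography with optimal error bounds. *J. Phys. A* 53, 2020.

[19] J. Haah, A. Harrow, Z. Ji, X. Wu and N. Yu. Sample-optimal tomography of quantum states. *IEEE Trans. Inf. Theory* 63, 2017.

[20] H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 2020.

[21] M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.* 18, 1989.

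[22] S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* 95, 2005.

[23] R. Latała. Some estimates of norms of random matrices. *Proc. AMS* 133, 2005.

[24] R. O'Donnell and J. Wright. Quantum spectrum testing. arXiv:1501.05028.

[25] R. O'Donnell and J. Wright. Efficient quantum tomography. *STOC*, 2016.

[26] A. Pelecanos, J. Spilecki, E. Tang and J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.

[27] I. S. B. Sardharwalla, S. Strelchuk and R. Jozsa. Quantum conditional query complexity. arXiv:1609.01600.

[28] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62, 2016.

[29] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.

[30] Y. Zhang and C. Shao. Quantum spectral method for gradient and Hessian estimation. arXiv:2407.03833.
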